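# Superlinear convergence of a modified Arnoldi-Extrapolation algorithm for computing PageRank

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F15, 65F10, 65C40

**Keywords:** PageRank; Arnoldi method; Ritz value; Extrapolation; Superlinear convergence

**Abstract.** The Arnoldi-Extrapolation algorithm of Wu and Wei alternates short Arnoldi runs with power steps and an extrapolation built from Ritz values. Its known convergence bound has the factor $|\lambda_4|$, and requires a diagonalizable Google matrix and the exact eigenvalues $\lambda_2,\lambda_3$. We change the switching rule, add two safeguards, and analyze the resulting algorithm in exact arithmetic with the Ritz values that it computes. The Krylov dimension is any fixed $m\ge3$. With suitable constant parameters, any number of leading eigenvalues can be deflated, provided that they are semisimple and fewer than $m$ distinct ones share a modulus. With growing parameters, and with the power steps shifted by any $\tau\ge0$ outside a finite set, the error after $t$ matrix-vector products is $O(e^{-ct\log t})$. This holds for every Google matrix, diagonalizable or not, and every starting distribution. A variant converges faster still for diagonalizable matrices. The constants and the finite set depend on the matrix.

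## 1. Introduction

PageRank [1] orders Web pages by the stationary distribution of a random walk on the link graph. The power method computes this distribution with little storage, but it is slow when the damping factor is near 1. Remedies include vector extrapolation [2–4], the Arnoldi-type algorithm of Golub and Greif [5], and hybrids such as the Power-Arnoldi [6] and Arnoldi-Extrapolation [7] algorithms. Later developments are reviewed in [8].

Let $\tilde P$ be a row stochastic matrix of order $n$, let $v$ be a probability vector, and let $e$ be the vector of ones. The Google matrix is

$$A=\alpha\tilde P^T+(1-\alpha)ve^T,\qquad 0<\alpha<1. \tag{1.1}$$

Its eigenvalues satisfy $1=\lambda_1>\alpha\ge|\lambda_2|\ge\dots\ge|\lambda_n|$. The PageRank vector $x_1$ is defined by $Ax_1=x_1$ and $e^Tx_1=1$.

The main theorem of Wu and Wei [7, Theorem 3 and Remark 4] concerns an Arnoldi run started from $\tilde x=(A-\lambda_2I)(A-\lambda_3I)A^dx$. For diagonalizable $A$ it gives

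$$\min_{u\in\mathcal K_m(A,\tilde x),\ \|u\|_2=1}\|(A-I)u\|_2\le C|\lambda_4|^{d+m-1}, \tag{1.2}$$

where $\mathcal K_m$ is the Krylov subspace and $C$ depends on $A$ and $x$. This bound covers one cycle, and it uses exact eigenvalues where the algorithm has only Ritz values. Wu and Wei ask what happens for nondiagonalizable matrices, and how accurate the Ritz values must be.

The theory of vector extrapolation does cover defective matrices. Under a gap condition, extrapolation of order $k$ after $d$ power steps has error $O(|\lambda_{k+2}|^d)$, up to a power of $d$ [4,9]; see [10] for bounds relevant to restarting. For a fixed order, these estimates are again linear.

Reusing a polynomial obtained from a short Krylov run is the idea of hybrid GMRES [11]. For symmetric positive definite problems, Dai and Fletcher [12] predicted that sufficient reuse of a steepest descent step length gives superlinear convergence. Gu [13] proved doubly exponential convergence of this method, apart from exceptional starting points, when the cycle length exceeds half the number of distinct eigenvalues. Ritz step sizes are treated in [14], and exceptional starting points do occur [15]. We borrow from [12] the device of following the logarithms of the spectral components. Waiting until a spectral estimate has settled before reusing it also appears in [16].

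In this paper we show that a modified Arnoldi-Extrapolation algorithm deflates the spectrum cumulatively, although it carries only the iterate from one cycle to the next. For any fixed $m\ge3$, every starting distribution, and the computed Ritz values, we bound the left side of (1.2) after a total of $t$ products with $A$.

1. With suitable constant parameters, the factor $|\lambda_4|$ can be replaced by any $\varrho$ with $|\lambda_{k+1}|<\varrho<|\lambda_2|$. Here $k$ is arbitrary, $\lambda_2,\dots,\lambda_k$ must be semisimple, and fewer than $m$ distinct ones among them may share a modulus (Theorem 1).
2. With growing parameters, the bound is $Ce^{-ct\log t}$ for **every** Google matrix. The power steps use $A+\tau I$, where $\tau\ge0$ must avoid a finite set (Theorem 2).
3. For diagonalizable $A$ and such $\tau$, suitable constant parameters give the bound $C\exp(-\exp(ct^a))$ with an explicit $a>0$, if the Arnoldi-type vector is used only as output (Theorem 3).

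The last rate is in general slower than that of [13], but it needs no symmetry and has no exceptional starting vectors. All results assume exact arithmetic. We make no claim about the original switching heuristic of [7].

Section 2 recalls the Arnoldi-type step. Section 3 presents the extrapolation, the algorithm and the convergence analysis. Section 4 gives two examples, and Section 5 lists open questions.

We use the following notation. The subspace $Z=\{y\in\mathbb C^n:e^Ty=0\}$ is invariant under $A$, and $\|Ay\|_1\le\alpha\|y\|_1$ on $Z$. Let $\mathcal S$ be the set of distinct eigenvalues of $A$ on $Z$, and let $N=|\mathcal S|$. The largest Jordan block for $\lambda\in\mathcal S$ has order $\nu_\lambda$, and $\nu=\max\nu_\lambda$. The component of $y\in Z$ in the generalized eigenspace of $\lambda$ is $y_\lambda$. We call $\lambda$ *dominant* for $y$ if it maximizes $\|y_\lambda\|_1$. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $A$, $m$ and $\tau$.

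## 2. The Arnoldi-type step for computing PageRank

Let $x$ be real with $e^Tx=1$, and let $r=(A-I)x\in Z$ be its residual. If $f$ is a polynomial with $f(1)=1$, then $e^Tf(A)x=1$ and the residual of $f(A)x$ is $f(A)r$.

A *run* of $m$ Arnoldi steps from $x$ gives

$$AV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^T, \tag{2.1}$$

where the columns of $V_m$ form an orthonormal basis of $\mathcal K_m(A,x)=\operatorname{span}\{x,\dots,A^{m-1}x\}$. The Arnoldi-type algorithm [5], a variant of the refined method of [17], computes a real unit vector $x^{AT}$ attaining

$$\sigma(x)=\min_{u\in\mathcal K_m(A,x),\ \|u\|_2=1}\|(A-I)u\|_2 .$$

Since $\|x\|_2\ge n^{-1/2}$ and $x-x_1\in Z$, we have

$$\sigma(x)\le\sqrt n\,\|r\|_1,\qquad \|x-x_1\|_1\le\frac{\|r\|_1}{1-\alpha}. \tag{2.2}$$

If a run breaks down, that is, if some $h_{i+1,i}=0$, then the Krylov subspace is invariant. It then contains $x_1=\lim A^dx$, and the problem is solved. We assume from now on that no breakdown occurs.

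The first lemma shows that restarting from $x^{AT}$ enlarges each spectral component of the residual by at most a constant factor.

**Lemma 1.** *Let $\kappa=(1-\alpha)/\sqrt n$. If $\sigma(x)\le\kappa/2$, then $e^Tx^{AT}\ne0$ and $x^{AT}/e^Tx^{AT}=q(A)x$ for a polynomial $q$ with $q(1)=1$ and $\|q(A)\|_1\le(1+6/\kappa)^{m-1}$.*

**Proof.** Put $L=I-A$, $\sigma=\sigma(x)$ and $u=x^{AT}=q_0(A)x$, where $\deg q_0<m$. On $Z$ we have $\|Ly\|_2\ge\kappa\|y\|_2$.

Let $\zeta$ be a zero of $q_0$, write $q_0=(z-\zeta)q_1$, and set $y=Lq_1(A)x$. Then $y$ is a nonzero vector of $Z$ in the complex span of $V_m$, and

$$Lu=(1-\zeta)y-Ly .$$

The minimizing property of $u$ gives $(Ly)^HLu=\sigma^2y^Hu$. Since $\sigma=\|Lu\|_2$, it follows that

$$\|Ly\|_2^2\le|1-\zeta|\,\|y\|_2\|Ly\|_2+\sigma\|y\|_2\bigl(|1-\zeta|\,\|y\|_2+\|Ly\|_2\bigr).$$

With $a=\|Ly\|_2/\|y\|_2\ge\kappa\ge2\sigma$, this yields

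$$|1-\zeta|\ge a\,\frac{a-\sigma}{a+\sigma}\ge\frac\kappa3 .$$

Thus $e^Tu=q_0(1)\ne0$. The polynomial $q=q_0/q_0(1)$ is a product of at most $m-1$ factors $1+(z-1)/(1-\zeta)$, and $\|A-I\|_1\le2$. $\square$

## 3. A modified Arnoldi-Extrapolation algorithm for PageRank

### 3.1. Extrapolation with computed Ritz values

Let $\chi(z)=\det(zI-H_m)$. Its zeros $\theta_1,\dots,\theta_m$ are the Ritz values. We measure their quality by

$$\varepsilon(x)=\frac{\|\chi(A)x\|_2}{\|r\|_2}=\frac{h_{21}h_{32}\cdots h_{m+1,m}}{\sqrt{(h_{11}-1)^2+h_{21}^2}}, \tag{3.1}$$

which is available from the run. For $y\in Z\setminus\{0\}$ define

$$\eta(y)=\min\bigl\{\|\psi(A)y\|_2/\|y\|_2:\ \psi\in\mathbb C[z]\text{ monic of degree }m-1\bigr\},$$

and put $\eta(0)=0$. Among monic polynomials of degree $m$, the polynomial $\chi$ minimizes $\|\chi(A)x\|_2$ [18, Theorem 34.1]. Comparison with $(z-1)\psi(z)$ gives

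$$\varepsilon(x)\le\eta(r)\le\|A\|_2^{m-1}. \tag{3.2}$$

Let $\omega=(1-\alpha)/2$. One *extrapolation* replaces the iterate by its product with $\varphi(A)$, where $\varphi$ is the real polynomial

$$\varphi(z)=\prod_{|\theta_i|\le1-\omega}\frac{z-\theta_i}{1-\theta_i}. \tag{3.3}$$

If $m=3$ and exactly two Ritz values lie in the disc, this is the extrapolation of [7, (3.3)–(3.4)], up to scaling.

**Lemma 2.** *We have $\|\varphi(A)\|_1\le C$ and $\|\varphi(A)r\|_1\le C\varepsilon(x)\|r\|_1$. Moreover, $\deg\varphi\le m-1$ whenever $\|r\|_1\le c$.*

**Proof.** Each factor of $\varphi(A)$ has 1-norm at most $2/\omega$, which gives the first bound.

A retained Ritz value satisfies $|1-\theta|\ge\omega$. A discarded one satisfies $|\theta|>\alpha+\omega$, so $A-\theta I$ has an inverse on $Z$ of 1-norm at most $1/\omega$. Hence

$$\|\varphi(A)r\|_1\le\omega^{-m}\|(A-I)\chi(A)x\|_1\le2\sqrt n\,\omega^{-m}\varepsilon(x)\|r\|_1 .$$

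Finally, if $\deg\varphi=m$, then $\omega^m\le|\chi(1)|=|e^T\chi(A)x|\le C\|r\|_1$ by (3.2). $\square$

### 3.2. The main algorithm

Fix $\tau\ge0$. The power steps use the matrix

$$B=\frac{A+\tau I}{1+\tau},\qquad\text{with eigenvalues }\ \mu_\lambda=\frac{\lambda+\tau}{1+\tau}.$$

Since $\|B\|_1=1$, a power step does not increase the 1-norm of any component $r_\lambda$.

**Algorithm 1.** Choose a probability vector $x$, an integer $m\ge3$, integers $s_j,d_j\ge1$, and thresholds $\delta_j\in(0,1]\cup\{\infty\}$. For $j=1,2,\dots$, cycle $j$ consists of the following steps.

1. Run $m$ Arnoldi steps from $x$.
2. If $\varepsilon(x)>\delta_j$, *reject* the run: set $x\leftarrow B^mx$ and return to Step 1.
3. Otherwise *accept* the run and form $\varphi$ by (3.3).
4. If $\sigma(x)\le\kappa/2$, set $x\leftarrow x^{AT}/e^Tx^{AT}$.
5. Set $x\leftarrow\varphi(A)^{s_j}x$.
6. Set $x\leftarrow B^{d_j}x$.

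The vector $B^mx$ in Step 2 is obtained from (2.1) without further products with $A$. A rejected run therefore uses $m$ products and performs $m$ power steps. An accepted run and Steps 3–6 together use at most $m+ms_j+d_j$ products. Steps 5 and 6 commute, so they can be interleaved periodically as in [7]. The storage is that of the Arnoldi run.

We call $\tau$ *admissible* if no circle with centre $-\tau$ passes through $m$ distinct points of $\mathcal S$. Three points lie on at most one circle, so **all but at most $\binom N3$ values of $\tau$ are admissible**. In particular, $\tau=0$ is admissible unless $m$ distinct eigenvalues have the same modulus.

### 3.3. Convergence analysis

If a run starts from $x$ after a total of $t$ products with $A$, write

$$\operatorname{err}(t)=\max\{\sigma(x),\ \|x-x_1\|_1\}.$$

Our bounds hold for all runs, accepted or rejected. By (2.2) it suffices to estimate $\|r\|_1$. We begin with one extrapolation phase.

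**Proposition 1.** *There is $b>0$, depending only on $A$ and $m$, with the following property. Let an accepted run start from $x$, with residual $r$ and $\varepsilon=\varepsilon(x)$. Let $r'$ be the residual after Step 5, with or without Step 4, and let $s=s_j$. Then*

$$\|r'_\lambda\|_1\le e^{bs}\|r_\lambda\|_1\qquad(\lambda\in\mathcal S). \tag{3.4}$$

*If $\lambda$ is dominant for $r$ and $s\ge\nu_\lambda$, then*

$$\|r'_\lambda\|_1\le e^{bs}\,\varepsilon^{(s-\nu_\lambda+1)/\nu_\lambda}\,\|r_\lambda\|_1. \tag{3.5}$$

**Proof.** We have $r'_\lambda=q(A)\varphi(A)^sr_\lambda$, where $q=1$ if no restart is made. Lemmas 1 and 2 give (3.4), and hence (3.5) when $\varepsilon\ge1$.

Let $\varepsilon<1$ and $k=\nu_\lambda$. On the generalized eigenspace of $\lambda$, write $\varphi(A)=\varphi(\lambda)I+D$, where $D^k=0$ and $\|D\|_1\le C$. Lemma 2 and dominance give $\|\varphi(A)r_\lambda\|_1\le C\varepsilon\|r_\lambda\|_1$. From

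$$\varphi(\lambda)^kr_\lambda=\sum_{i=0}^{k-1}\varphi(\lambda)^{k-1-i}(-D)^i\,\varphi(A)r_\lambda$$

we obtain $|\varphi(\lambda)|\le C\varepsilon^{1/k}$. Therefore

$$\|\varphi(A)^sr_\lambda\|_1\le\sum_{i=0}^{k-1}\binom si|\varphi(\lambda)|^{s-i}\|D\|_1^i\,\|r_\lambda\|_1\le(2C)^s\varepsilon^{(s-k+1)/k}\|r_\lambda\|_1 .$$

Lemma 1 completes the proof. $\square$

Thus repetition can make up for inaccurate Ritz values. It remains to bound the wait for an accepted run, uniformly in the current vector. The following fact is used for this purpose.

**Lemma 3.** *Let $p$ affine functions have slopes that differ pairwise by at least $\gamma>0$, and let $h>0$. At all but at most $2p$ points of $h\mathbb Z$, one of the functions exceeds all the others by at least $\gamma h$.*

**Proof.** Each function is maximal on an interval, possibly empty. Discard the first and last grid point of each interval, when they exist. At a remaining grid point $w$, a function that is maximal at $w$ is also maximal at $w\pm h$. Its difference from any other function is nonnegative at both these points and has slope at least $\gamma$ in modulus. So the difference is at least $\gamma h$ at $w$. $\square$

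Our first theorem replaces $|\lambda_4|$ by an eigenvalue arbitrarily far down the spectrum.

**Theorem 1.** *Let $\varrho\in(0,1)$ differ from every $|\mu_\lambda|$, and call $\lambda\in\mathcal S$ leading if $|\mu_\lambda|>\varrho$. Assume that there are $p\ge1$ leading eigenvalues, that they are semisimple, and that at most $m-1$ of them have the same $|\mu_\lambda|$. Let $\varrho_1>\dots>\varrho_l$ be the distinct values of these moduli. Put $\varrho_{l+1}=\varrho$ and*

$$\gamma=\min_{1\le i\le l}\log(\varrho_i/\varrho_{i+1}),\qquad\Lambda=\log(\varrho_1/\varrho).$$

*Fix an integer*

$$s>p(2p+1)\Lambda/\gamma. \tag{3.6}$$

*For every sufficiently large $d$, Algorithm 1 with $s_j=s$, $d_j=d$ and $\delta_j=e^{-\gamma d}$ satisfies*

$$\operatorname{err}(t)\le C\varrho^{\,t}.$$

*Here $C$ depends on $A$ and the parameters, but not on the starting distribution.*

**Proof.** In this proof, $O(1)$ denotes a bound independent of $d$, of the cycle and of the starting distribution.

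Let $r_*$ be the sum of the nonleading components of $r$. On their invariant subspace choose a norm with $|By|_*\le\varrho'|y|_*$, where $0<\varrho'<\varrho$. At the start of each run define the levels

$$a_*=\log(\varrho^{-t}|r_*|_*),\qquad a_\lambda=\log(\varrho^{-t}\|r_\lambda\|_1)\quad(\lambda\text{ leading}),$$

with $\log0=-\infty$.

*The nonleading part.* A rejected run does not increase $a_*$. By (3.4), an accepted run followed by Steps 3–6 increases it by at most $O(1)-d\log(\varrho/\varrho')$, which is negative for large $d$. Hence $a_*\le F_0=O(1)$ at every run.

*The waiting time.* Group the leading eigenvalues by $|\mu_\lambda|$, and give each group the largest level of its members. Put $F=F_0+\gamma d+C_1$, where $C_1$ is a large constant independent of $d$. Suppose that the largest leading level is at least $F$. An eigenvalue attaining it is then dominant for $r$.

Suppose, in addition, that its group exceeds all other groups by $\gamma d+C_1$. Let $\psi$ be the product of $z-\lambda$ over this group, multiplied by a power of $z$ to have degree $m-1$. By semisimplicity, $\psi(A)$ annihilates the components in the group. So $\eta(r)\le O(1)e^{-C_1}e^{-\gamma d}\le e^{-\gamma d}$, and the run is accepted by (3.2).

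During rejected runs, the finite group levels are affine in the number of power steps. Their slopes lie in $(0,\Lambda]$ and differ by at least $\gamma$. Let $h=d+O(1)$ be the least multiple of $m$ with $\gamma h\ge\gamma d+C_1$. By Lemma 3, once a run starts with some leading level at least $F$, an accepted run starts within $2ph$ further products.

Let $\tilde a_\lambda$ be the levels at the first run of a cycle. One rejected run raises a level by at most $m\Lambda$. Hence, at every run of this cycle,

$$a_\lambda\le\max\{\tilde a_\lambda,\ F+m\Lambda\}+2ph\Lambda. \tag{3.7}$$

This also holds if the cycle never ends, since all leading levels then stay below $F$.

*The leading part.* At the accepted run of cycle $j$, put

$$u_\lambda(j)=\max\{a_\lambda-F-m\Lambda,\ 0\},\qquad U(j)=\sum_{\lambda\text{ leading}}u_\lambda(j).$$

That run and Steps 3–6 raise each leading level by at most $\Lambda d+O(1)$. With (3.7) this gives

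$$u_\lambda(j+1)\le u_\lambda(j)+R,\qquad R=(2p+1)\Lambda d+O(1).$$

By (3.6), $pR\le s\gamma d$ for large $d$.

If the largest $u_\lambda(j)$ is at least $s\gamma d$, its eigenvalue is dominant. For this eigenvalue, (3.5) improves the last estimate to $u_\lambda(j+1)\le u_\lambda(j)-s\gamma d+R$. Hence $U(j+1)\le U(j)$. In the opposite case, $U(j+1)\le p(s\gamma d+R)$.

The initial residual has 1-norm at most 2, so (3.7) bounds $U(1)$. Thus $U$ is bounded uniformly in the starting distribution. By (3.7), all levels are bounded above at all runs, which means that $\|r\|_1\le C\varrho^t$. $\square$

**Remark 1.** Take $\tau=0$ and $m=3$. If $\lambda_2,\dots,\lambda_k$ are semisimple and no three distinct ones share a modulus, every factor $\varrho\in(|\lambda_{k+1}|,|\lambda_2|)$ is attained. For $k=3$ the condition on the moduli is automatic, and the factor in (1.2) is approached with computed Ritz values. Larger $k$ goes below that factor with the same storage. The threshold (3.6) does not involve $n$, the eigenvectors or the rest of the spectrum, although the required $d$ does.

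We now drop semisimplicity.

**Lemma 4.** *Let $\tau$ be admissible and $K=(\nu+1)N+1$. For every $y\in Z$ and every integer $h\ge1$, there is $i\in\{1,\dots,K\}$ with*

$$\eta(B^{ih}y)\le C/h .$$

*If $A$ is diagonalizable, the right side can be replaced by $Ce^{-ch}$.*

**Proof.** Since $\eta$ is bounded, we may assume $h\ge n$. Then $B^h$ annihilates any component with $\mu_\lambda=0$. If no other component is nonzero, there is nothing to prove. For each remaining nonzero component,

$$B^dy_\lambda=\mu_\lambda^d\,p_\lambda(d),$$

where $p_\lambda$ is a vector polynomial of degree less than $\nu_\lambda$. Put $W_\lambda=\max_{1\le i\le K}\|p_\lambda(ih)\|_2>0$.

Apply Lagrange interpolation to $\xi\mapsto p_\lambda(h\xi)$ at the $\nu$ nodes in $\{1,\dots,K\}$ where its norm is smallest. There are finitely many possible sets of nodes, so the following hold with constants independent of $h$ and $y$:

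- (i) $\|p_\lambda(ih)\|_2\ge cW_\lambda$ for all but at most $\nu-1$ of the indices $i$;
- (ii) $\|p_\lambda(ih+1)-p_\lambda(ih)\|_2\le CW_\lambda/h$ for $1\le i\le K$.

Group the eigenvalues by $|\mu_\lambda|$. To each group attach the affine function $d\log|\mu_\lambda|+\log\max W_\lambda$, the maximum being taken over the group. Since $K>2N+N(\nu-1)$, Lemma 3 gives a node $d=ih$ at which the inequality in (i) holds for every $\lambda$ and one function exceeds the others by $ch$. Denote its value there by $\log Y$.

By (i), $\|B^dy\|_2\ge cY$. Each component outside the top group has norm at most $Ye^{-ch}$. For $\lambda$ in the top group, (ii) gives

$$\|(A-\lambda I)B^dy_\lambda\|_2=(1+\tau)|\mu_\lambda|^{d+1}\|p_\lambda(d+1)-p_\lambda(d)\|_2\le CY/h,$$

and the left side is zero if $\lambda$ is semisimple.

By admissibility, the top group has at most $m-1$ members. Let $\psi$ be the product of $z-\lambda$ over them, multiplied by a power of $z$ to have degree $m-1$. This choice gives $\eta(B^dy)\le C(1/h+e^{-ch})$, and the term $1/h$ is absent for diagonalizable $A$. $\square$

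Choose $h$ in Lemma 4 to be a multiple of $m$ and use (3.2). If $\delta_j\le1$, the number $w_j$ of products spent on rejected runs in cycle $j$ then satisfies

$$w_j\le C/\delta_j,\qquad\text{and}\qquad w_j\le C\bigl(1+\log(1/\delta_j)\bigr)\ \text{ if }A\text{ is diagonalizable}. \tag{3.8}$$

The next lemma turns reductions of the dominant component into reductions of the whole residual.

**Lemma 5.** *Consider $N$ nonincreasing sequences with values in $[-\infty,\infty)$ and finite maximum $M(j)$. For each $j$ select a sequence attaining $M(j)$, and let $f_j\in[0,\infty]$ be its decrease from $j$ to $j+1$.*

*(a) If $f_j\ge g>0$ for $N$ indices $j\in[j',j'')$, then $M(j'')\le M(j')-g$.*

*(b) Let $N\ge m$, and let $M_m(j)$ be the $m$th largest of the $N$ values. Suppose that for all $j\ge j_0$,*

$$f_j\ge\max\bigl\{1,\ M(j)-M_m(j),\ 2N\bigl(M(j)-M(j+1)\bigr)\bigr\}. \tag{3.9}$$

*Then $M\bigl(j_0+N(i+1)^{N-m+1}\bigr)\le M(j_0)-2^i$ for all integers $i\ge0$.*

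**Proof.** (a) As long as the maximum exceeds $M(j')-g$, each of the $N$ steps brings one more sequence permanently to or below this value.

(b) Let $T(p,i)$ be the least integer $T$, or $\infty$ if there is none, with the following property. Whenever $j\ge j_0$, $F\in\mathbb R$, $M(j)\le F+2^i$, and at most $p$ sequences exceed $F$ at time $j$, we have $M(j+T)\le F$.

The first term in (3.9) and part (a) give $T(p,0)\le N$. If at most $m-1$ sequences exceed $F$, then $M_m\le F$, and the second term brings the selected sequence to or below $F$. Hence $T(m-1,i)\le N$. We claim that

$$T(p,i)\le T(p,i-1)+T(p-1,i)\qquad(m\le p\le N,\ i\ge1). \tag{3.10}$$

If $M(j)\le F+2^{i-1}$, then $T(p,i-1)$ steps suffice. Otherwise put $F'=M(j)-2^{i-1}>F$, and let $j'$ be the first time with $M(j')\le F'$. Then $j'-j\le T(p,i-1)$.

Before time $j'$, the selected sequence is always one of the at most $p$ sequences that exceeded $F$ at time $j$. By the third term in (3.9), these sequences have decreased by at least $2N\cdot2^{i-1}$ in total. One of them has therefore decreased by at least $2^i$, and it no longer exceeds $F$. A further $T(p-1,i)$ steps suffice, which proves (3.10).

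Induction now gives

$$T(p,i)\le N\binom{p-m+1+i}{i}\le N(i+1)^{p-m+1}.$$

Take $p=N$ and $F=M(j_0)-2^i$. $\square$

We apply Lemma 5 to the sequences

$$a_\lambda(j)=\log\|r^{(j)}_\lambda\|_1-b\sum_{i<j}s_i,\qquad M(j)=\max_{\lambda\in\mathcal S}a_\lambda(j), \tag{3.11}$$

where $r^{(j)}$ is the residual at the accepted run of cycle $j$. By (3.4) these sequences are nonincreasing, and $M(1)\le C$. Also by (3.4), the residual at every run of cycle $J+1$ satisfies

$$\log\|r\|_1\le\log N+M(J)+b\sum_{j\le J}s_j. \tag{3.12}$$

We can now prove the main theorem.

**Theorem 2.** *Let $A$ be any Google matrix, let $m\ge3$, and let $\tau$ be admissible.*

*(a) With $s_j=d_j=j$ and $\delta_j=1/j$, Algorithm 1 satisfies, for every starting distribution,*

$$\operatorname{err}(t)\le Ce^{-ct\log t}\qquad(t\ge1). \tag{3.13}$$

*(b) Let instead $s_j=j$ and $\delta_j=\infty$, so that every run is accepted. Draw the $d_j$ independently and uniformly from $\{1,\dots,j\}$. For every starting distribution, (3.13) holds almost surely with a finite random constant $C$.*

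**Proof.** Call cycle $j$ *good* if its accepted run has $\varepsilon\le C_0/j$, where $C_0\ge1$ is a sufficiently large constant. In case (a) every cycle ends, by (3.8), and every cycle is good.

In case (b), let $j\ge K+1$ and condition on $d_1,\dots,d_{j-1}$. This fixes the residual $y$ after Step 5 of cycle $j$. Put $h=\lfloor j/(K+1)\rfloor$ and apply Lemma 4 to each of $y,By,\dots,B^{h-1}y$. We obtain $h$ values $d\in\{1,\dots,j\}$, distinct modulo $h$, with $\eta(B^dy)\le C/h$. So cycle $j+1$ is good with conditional probability at least $1/(2K+2)$. (If a breakdown has produced $x_1$, count all remaining cycles as good.) By the Azuma–Hoeffding inequality, the probability that fewer than $cJ$ cycles in $[J/2,J)$ are good is exponentially small in $J$. By the Borel–Cantelli lemma, this happens almost surely for only finitely many $J$.

In both cases, then, at least $cJ$ cycles in $[J/2,J)$ are good for all large $J$. By (3.5), each of them lowers a maximal sequence in (3.11) by at least

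$$\Bigl(\frac{J}{2\nu}-1\Bigr)\log\frac{J}{2C_0}\ge cJ\log J .$$

Applying Lemma 5(a) to successive sets of $N$ good cycles gives $M(J)\le C-cJ^2\log J$. The sum in (3.12) is at most $J^2$. Hence, for large $J$, every run of cycle $J+1$ has $\log\|r\|_1\le-cJ^2\log J$.

Cycle $j$ uses at most $Cj$ products, by (3.8) in case (a) and directly in case (b). So $t\le CJ^2$ in cycle $J+1$, and (3.13) follows. The remaining initial cycles are covered by (3.4) after enlarging $C$. $\square$

**Remark 2.** Theorem 2 gives $\operatorname{err}(t)^{1/t}\to0$, so the factor $|\lambda_4|$ is replaced by zero. For Algorithm 1 this answers the two questions of [7] recalled in Section 1. No Jordan structure prevents superlinear convergence, and an accuracy $\varepsilon\le1/j$ in cycle $j$ is enough. Part (b) keeps the plain alternation of one Arnoldi run with one phase of extrapolations and power steps.

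For diagonalizable matrices, each reduction makes later Ritz values more accurate. This leads to a much smaller bound.

**Theorem 3.** *Let $A$ be diagonalizable, let $\tau$ be admissible, and omit Step 4 of Algorithm 1. If $N<m$, the first run finds $x_1$. Otherwise put $k=N-m+1$. There are $s_0,\delta_0>0$, depending only on $A$, $m$ and $\tau$, such that constant parameters $s\ge s_0$, $1\le d\le s$ and $\delta\le\delta_0$ give*

$$\operatorname{err}(t)\le C\exp\bigl(-\exp(ct^{1/k})\bigr) \tag{3.14}$$

*for every starting distribution. Here $C,c$ may also depend on $s,d,\delta$. With the parameters of Theorem 2(a), the bound holds with $t^{1/(2k)}$ in place of $t^{1/k}$.*

**Proof.** If fewer than $m$ components of $r$ are nonzero, then $x$ lies in an invariant subspace of dimension at most $m$, and the run finds $x_1$. We may therefore assume that $M_m(j)$ is always finite. Put

$$G_j=\max\{M(j)-M_m(j),\ \log(1/\delta_j)\}.$$

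Choose $\psi$ to vanish at the eigenvalues of the $m-1$ largest components. Together with (3.2) and the acceptance test, this shows that the accepted run has $\varepsilon\le Ce^{-G_j}$. After enlarging $b$, (3.5) gives

$$f_j\ge s_jG_j. \tag{3.15}$$

We first check that $r^{(j)}\to0$. For constant parameters, Lemma 5(a) shows that $N$ cycles lower $\log\max_\lambda\|r_\lambda^{(j)}\|_1$ by at least $s\log(1/\delta)-Nbs$. This is positive if $\delta_0<e^{-Nb}$. For growing parameters the proof of Theorem 2(a) applies, since Proposition 1 does not require Step 4. By Lemma 2, $\deg\varphi\le m-1$ in all cycles $j\ge j_0$, where $j_0\ge2$ is independent of the starting distribution.

Next we bound the decrease of $M$ from above. Let $j\ge j_0$, and consider the eigenvalues of the $m$ largest components. Surround them by disjoint discs of a fixed radius depending only on $\mathcal S$. One disc contains no zero of $\varphi$. Its centre $\lambda$ satisfies $|\varphi(\lambda)|\ge c$, because the denominators in (3.3) have modulus at most 2. Also $\mu_\lambda\ne0$, since otherwise this component would have vanished in the first cycle.

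Before the next accepted run, this component is multiplied by $\varphi(\lambda)^{s_j}\mu_\lambda^{d_j+w_{j+1}}$. Both choices of parameters satisfy $d_j\le s_j$ and $\log(1/\delta_{j+1})\le2G_j$. Hence (3.8) gives

$$M(j)-M(j+1)\le C_2(s_j+G_j), \tag{3.16}$$

where $C_2\ge1$ depends only on $A$, $m$ and $\tau$.

Choose $s_0$ and $\log(1/\delta_0)$ to be at least $4NC_2$. For growing parameters, increase $j_0$ so that $s_j,G_j\ge4NC_2$ for $j\ge j_0$. In either case $s_jG_j\ge2NC_2(s_j+G_j)$, so (3.15) and (3.16) imply (3.9). Lemma 5(b) then yields $M(J)\le C-\exp(cJ^{1/k})$.

The sum in (3.12) grows only polynomially in $J$. By (3.8), in cycle $J+1$ we have $t\le CJ$ for constant parameters and $t\le CJ^2$ for growing ones. Both assertions follow. $\square$

## 4. Examples

The following examples, both with $v=e/n$, can be checked by hand.

**Example 1.** Let each page $i<n$ link to itself and to page $i+1$, and let page $n$ link only to itself. Then

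$$\bigl(A-\tfrac\alpha2I\bigr)(e_i-e_n)=\tfrac\alpha2(e_{i+1}-e_n)\qquad(i<n).$$

So $A$ acts on $Z$ as one Jordan block of order $n-1$, and the theorem behind (1.2) does not apply for $n\ge3$.

The uniform starting vector has residual $r=\alpha(e_n-e_1)/(2n)$, which generates the whole block. For $n\ge4$, one extrapolation with the exact values $\lambda_2=\lambda_3=\alpha/2$ leaves a nonzero residual, and subsequent power steps still converge with factor $\alpha/2$. However, $\tau=0$ is admissible. Theorem 2 therefore gives superlinear convergence with $m=3$ and ordinary power steps.

**Example 2.** Let the graph be a directed cycle with $n\ge m+1$ pages. Start from $e_1$ and take $\tau=0$. On $Z$, the matrix $A/\alpha$ is unitary, and $r$ has $n-1$ nonzero spectral components. Hence $\eta(A^dr)=\eta(r)>0$ for all $d$.

Write $\chi(z)=\chi(1)+(z-1)\psi(z)$. Then

$$\psi(A)(A-I)x=\chi(A)x-\bigl(e^T\chi(A)x\bigr)x .$$

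Every power iterate $x$ is a probability vector, so $\varepsilon(x)\ge\eta(r)/(1+\sqrt n)$. If $\delta_1$ is below this number, no run is accepted, and $\|x-x_1\|_1=2(1-1/n)\alpha^t$.

Thus the conditions on the moduli cannot be removed from Theorems 1 and 3. On the other hand, every $\tau>0$ is admissible here, since a circle with centre $-\tau$ meets $|z|=\alpha$ in at most two points.

## 5. Conclusion and future work

The factor $|\lambda_4|$ is not a limit for Arnoldi-Extrapolation methods with a three-dimensional search space. When the computed Ritz values are reused often enough, the deflations achieved in different cycles accumulate. With growing phases and an admissible shift, this gives superlinear convergence for every Google matrix and every starting distribution.

The results are asymptotic, and their constants can be large. Rounding errors reintroduce deflated components, and repeated extrapolation can amplify them, so the practical value of the modified algorithm requires a finite precision analysis and numerical tests. We also do not know whether the orders in (3.13) and (3.14) are optimal, whether Theorem 3 holds with Step 4 included, or what rate the original switching heuristic of [7] guarantees.

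## References

[1] L. Page, S. Brin, R. Motwani, T. Winograd, The PageRank citation ranking: Bringing order to the Web, Technical report, Stanford University, 1998.

[2] S. Kamvar, T. Haveliwala, C. Manning, G. Golub, Extrapolation methods for accelerating PageRank computations, in: Twelfth International World Wide Web Conference, 2003.

[3] C. Brezinski, M. Redivo-Zaglia, The PageRank vector: Properties, computation, approximation, and acceleration, SIAM J. Matrix Anal. Appl. 28 (2006) 551–575.

[4] A. Sidi, Vector extrapolation methods with applications to solution of large systems of equations and to PageRank computations, Comput. Math. Appl. 56 (2008) 1–24.

[5] G. Golub, C. Greif, An Arnoldi-type algorithm for computing PageRank, BIT 46 (2006) 759–771.

[6] G. Wu, Y. Wei, A Power–Arnoldi algorithm for computing PageRank, Numer. Linear Algebra Appl. 14 (2007) 521–546.

[7] G. Wu, Y. Wei, An Arnoldi-Extrapolation algorithm for computing PageRank, J. Comput. Appl. Math. 234 (2010) 3196–3212.

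[8] X.-M. Gu, S.-L. Lei, K. Zhang, Z.-L. Shen, C. Wen, B. Carpentieri, A Hessenberg-type algorithm for computing PageRank problems, arXiv:1908.00235.

[9] A. Sidi, J. Bridger, Convergence and stability analyses for some vector extrapolation methods in the presence of defective iteration matrices, J. Comput. Appl. Math. 22 (1988) 35–61.

[10] A. Sidi, Y. Shapira, Upper bounds for convergence rates of acceleration methods with initial iterations, Numer. Algorithms 18 (1998) 113–132.

[11] N. Nachtigal, L. Reichel, L.N. Trefethen, A hybrid GMRES algorithm for nonsymmetric linear systems, SIAM J. Matrix Anal. Appl. 13 (1992) 796–825.

[12] Y.-H. Dai, R. Fletcher, On the asymptotic behaviour of some new gradient methods, Math. Program. 103 (2005) 541–559.

[13] R. Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800.

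[14] R. Gu, Superlinear convergence of cyclic gradient methods with historical Ritz step sizes, arXiv:2610.32705.

[15] Y. Li, Q. Wang, Counterexamples to R-superlinear convergence of cyclic steepest descent, arXiv:2610.00939.

[16] R. De Asmundis, D. di Serafino, F. Riccio, G. Toraldo, On spectral properties of steepest descent methods, IMA J. Numer. Anal. 33 (2013) 1416–1435.

[17] Z. Jia, Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems, Linear Algebra Appl. 259 (1997) 1–23.

[18] L.N. Trefethen, D. Bau, Numerical Linear Algebra, SIAM, Philadelphia, 1997.
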